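\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tf}{\mathcal{T}_{\mathrm{floor}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\emax}{\varepsilon_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{\textbf{Model Order Selection in Arbitrary Gaussian Noise via Peak-Count Thresholding}\\[0.5em]
\large \textit{Short title:} Peak-Count Thresholding and Graph Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the number of signals from one realization of a Gaussian field with unknown covariance. The search grid may be arbitrarily oversampled, so each signal is a lobe covering many grid points. We prove that the noise reveals its own maximum through its peaks. If the grid is a graph with Hadwiger number $h$ and the variances are at most one, then the heights $H_1\ge H_2\ge\dots$ of the prominent noise peaks satisfy $H_1^2\le\max(H_k^2,C\ln h)+C\ln(2k/\alpha)$ for all $k$, with probability at least $1-\alpha$. No stationarity, mixing or smoothness is assumed, and the size of the grid does not enter. This gives a peak-count thresholding (PCT) algorithm whose threshold tracks the realized noise maximum. We also prove that every estimator needs a margin of order $\ln h$ in squared amplitude. Hence, exact order recovery with every diverging margin is possible if and only if the grids exclude a fixed minor. This is the case in dimensions one and two, and it is not the case in higher dimensions. On the lattice $[m]^p$ with $p\ge3$, the detection floor is exactly $\sqrt{2(p-1)\ln m}$ to first order. We show that this floor disappears for lobes of regular shape.
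\end{abstract}

\vspace{0.5em}
\noindent\textbf{Keywords:} family-wise error rate; Gaussian random fields; graph minors; model order selection; multiple peaks.

\medskip
\noindent\textbf{MSC 2020:} 60G15, 60G70, 62M40, 05C83.

\section{Introduction}
This paper concerns model order selection (MOS) when the dependence of the noise is unknown. The ideal detection threshold is the realized noise maximum, which under strong dependence is far below the Bonferroni threshold. \citet{Kharin2026} showed that it can be approached without being known: the largest noise values cluster, so a decreasing threshold can be stopped when the exceedance count jumps. There, each signal occupies one grid point, the signal amplitudes are separated, and consistency is derived from stationarity, mixing and an extreme value limit.

In a periodogram, a delay--Doppler map or a sky map, the search grid samples a continuous parameter. One signal is then a lobe whose values fill the whole range from zero to its height. No spacing separates signal values from noise values, and the exceedance count is not the model order. One has to count peaks. This raises a question about Gaussian fields: must the highest noise peak be accompanied by many other peaks of nearly the same height?

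We show that the answer is decided by the topology of the grid. Let $h$ be the Hadwiger number of the grid, that is, the order of its largest complete minor. Call a point a peak if no higher point can be reached from it while staying above a fixed fraction $\vartheta>1/\sqrt2$ of its height. For every Gaussian noise with variances at most one, the peak heights of its modulus satisfy
\begin{equation}\label{intro}
H_1^2\le\max(H_k^2,\,C\ln h)+C\ln(2k/\alpha)\qquad\text{for all }k\ge1,
\end{equation}
with probability at least $1-\alpha$, where $C$ depends only on $\vartheta$. Planar grids have $h\le4$. On such grids the observed number of peaks thus plays the role of the number of tests, for every covariance and every sampling rate. On three-dimensional lattices $h$ is unbounded, and there are Gaussian fields with a single, arbitrarily high peak.

We now review related work. Random field theory computes thresholds from the covariance of a smooth field \citep{Adler2007}. \citet{Davies1987} and \citet{Gross2010} estimate the required constant from total variation and from upcrossing counts. \citet{Bayer2021} read it from the heights of the observed peaks, which is the approach closest in spirit to ours. These calibrations are approximations for smooth fields. To our knowledge, none of them has a guarantee that is uniform over covariances. \citet{Schwartzman2011} and \citet{Cheng2017} test local maxima in smooth stationary noise, and we borrow their model of compactly supported unimodal signals. The exact spacing test of \citet{Azais2024} uses the covariance up to a scale factor. For signals occupying single points, \citet{Gao2020} find the exact recovery boundary of thresholding when the noise maxima are uniformly relatively stable. In probability, \citet{Chatterjee2014} and \citet{Ding2015} derive many nearly uncorrelated near-maximizers from superconcentration, and \citet{Shen2026} bounds the probability of many near-maximizers from above. These results do not address whether the near-maximizers are separated by valleys.

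The proof of \eqref{intro} runs as follows. If there were few high peaks, a connected high set could be followed along an Ornstein--Uhlenbeck evolution of the noise with non-negligible probability. Weakly correlated copies of the noise have disjoint high sets. Joining many copies by such evolutions would therefore produce a dense minor of the grid. The disjointness argument is a variant of \citet[Lemma~2.3]{Ding2015}, the walk inequality is that of \citet{Blakley1965}, and the passage from random paths to minors is inspired by \citet{Biswal2010}. The link between connected superlevel sets and complete graphs has deterministic predecessors in \citet{Banchoff1965} and \citet{Holst1995}.

The contributions are: (i) the inequality \eqref{intro} (Theorem~\ref{main}); (ii) non-asymptotic risk and false alarm bounds for the resulting algorithm (Theorem~\ref{risk}); (iii) a lower bound for all estimators on all grids, which identifies $\ln h$ as the order of the price of an unknown covariance (Theorem~\ref{lower} and Corollary~1); (iv) the exact first-order detection floor on lattices of dimension $p\ge3$ (Theorem~\ref{lattice}); and (v) recovery without this floor, in every dimension, for lobes of regular shape (Theorem~\ref{flats}).

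\section{Problem Formulation and Algorithm}

\subsection{Observation Model and Risk}
The search grid is a finite graph $G$ with $M$ vertices, whose edges join neighboring points. We observe $d_i+\eps_i$ at each vertex and put
\[
V_i=|d_i+\eps_i|.
\]
Here $d$ is a deterministic shift and $\eps$ is noise. Both are real, or both are complex. A vertex set is called connected if it induces a connected subgraph.

Let $S=\{i:d_i\ne0\}$. The connected components $S_1,\dots,S_\nu$ of $S$ are the \emph{lobes}, and their number $\nu$ is the model order. Let $\bar S$ be the union of $S$ and its neighbors. For a vertex set $B$, write
\[
V(B)=\max_{i\in B}V_i,\qquad \eps(B)=\max_{i\in B}|\eps_i|,\qquad \mu(B)=\E[\eps(B)],
\]
with $\eps(\emptyset)=0$. For the whole grid we write $\emax$ and $\mu$.

An estimator $\tilde\nu$ is any measurable function of $d+\eps$. Its risk is $\Pr(\tilde\nu\ne\nu)$, and it is consistent along a sequence of models if the risk tends to zero. For a threshold $\hat\T$, the family-wise error rate (FWER) is the probability that $V_i>\hat\T$ for some $i\notin S$.

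\subsection{Algorithm}
Fix $\vartheta\in(1/\sqrt2,1)$. Let $y$ be a nonnegative function on the vertices. The \emph{top} of a vertex set is its vertex with the largest $y_i$, ties being broken by a fixed numbering. If $y_i>0$, the \emph{cap} of $i$ is the component of $\{j:y_j>\vartheta y_i\}$ that contains $i$. The vertex $i$ is a \emph{peak} of height $y_i$ if it is the top of its cap. Let $H_1(y)\ge H_2(y)\ge\dots$ be the peak heights, with $H_k(y)=0$ if there are fewer than $k$ peaks. Note that $H_1(y)=\max_iy_i$.

Let $\hat\nu(\T)$ be the number of peaks of $V$ that are higher than $\T$. Choose $\alpha\in(0,1)$ and a floor with $\Tf^2\ge C\ln h$, where $C$ is the constant of Theorem~\ref{main}. The PCT algorithm lowers the threshold to the floor and keeps the smallest penalized value:
\begin{equation}\label{pct}
\hat\T^2=\min_{\T\ge\Tf}\Big\{\T^2+2C\ln\frac{2(\hat\nu(\T)+1)}{\alpha}\Big\}
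=\min_{k\ge1}\Big\{\max(H_k(V),\Tf)^2+2C\ln\frac{2k}{\alpha}\Big\}.
\end{equation}
It returns $\hat\nu_{\mathrm{PCT}}=\hat\nu(\hat\T)$. We compare $\hat\T$ with the unobserved \emph{oracle threshold}
\[
\T_*=\max(\emax,\Tf).
\]

\section{Assumptions and preliminary results}

\subsection{Deterministic shifts}
\begin{assumption}\label{lobes}
For all $l\le\nu$ and $t\ge0$, the set $\{i\in S_l:|d_i|>t\}$ is connected or empty.
\end{assumption}

The lobes may have any size and equal heights. The following deterministic lemma turns a statement about noise peaks into a statement about the estimator. We formulate it so that it also covers Section~\ref{seclat}. Let $\F$ be a family of induced subgraphs of $G$ with $G\in\F$, and let $H_k^\F(y)$ be the maximum over $\Lambda\in\F$ of the $k$th peak height of $y$ restricted to $\Lambda$. Given $\beta\in\{1,2\}$, $\kappa\ge1$, $\Tf\ge0$ and $0\le\Delta_1\le\Delta_2\le\dots$, define
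\begin{equation}\label{general}
\hat\T^\beta=\min_{k\ge1}\big\{\max(\kappa H_k^\F(V),\Tf)^\beta+2\Delta_k\big\}.
\end{equation}
The threshold \eqref{pct} is the case $\F=\{G\}$, $\beta=2$, $\kappa=1$, $\Delta_k=C\ln(2k/\alpha)$.

\begin{lemma}\label{transfer}
Suppose that $\eps(\bar S)\le(1-\vartheta)\T_*/(2\kappa)$ and
\begin{equation}\label{hyp}
\emax^\beta\le\max(\kappa H_k^\F(|\eps|),\Tf)^\beta+\Delta_k\qquad\text{for all }k\ge1.
\end{equation}

(a) For arbitrary shifts, $\hat\T\ge\T_*$.

(b) If the sets $\{i\in S_l\cap\Lambda:|d_i|>t\}$ are connected or empty for all $l$, $t\ge0$ and $\Lambda\in\F$, then $\hat\T^\beta\le(\kappa\T_*)^\beta+2\Delta_{\nu+1}$, and $\hat\nu(\hat\T)$ is the number of lobes with $V(S_l)>\hat\T$.
\end{lemma}
\begin{proof}
(a) Since $\hat\T\ge\Tf$, we may assume $\T_*=\emax$. In any $\Lambda\in\F$, a peak of $|\eps|$ of height at least $\eps(\bar S)/\vartheta$ has a cap that avoids $\bar S$. Then $V=|\eps|$ on this cap and on its neighbors, so the vertex is a peak of $V$ of the same height. Hence
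\[
\kappa H_k^\F(|\eps|)\le\max\big(\kappa H_k^\F(V),\,\kappa\eps(\bar S)/\vartheta\big)\le\max\big(\kappa H_k^\F(V),\,\emax/2\big).
\]
By \eqref{hyp}, for each $k$ either $\emax^\beta\le\max(\kappa H_k^\F(V),\Tf)^\beta+\Delta_k$ or $\emax^\beta\le(\emax/2)^\beta+\Delta_k$. The second case gives $\emax^\beta\le2\Delta_k$. Thus $\emax\le\hat\T$.

(b) Let $i$ be a peak of $V$ on $\Lambda$ of height $H>\T_*$. Then $i$ belongs to some lobe $S_l$. The set $\{j\in S_l\cap\Lambda:|d_j|\ge H-\eps(\bar S)\}$ is connected and contains both $i$ and the top of $S_l\cap\Lambda$. On this set, $V\ge H-2\eps(\bar S)>\vartheta H$. So $i$ is the top of $S_l\cap\Lambda$. It follows that $H_{\nu+1}^\F(V)\le\T_*$, and $k=\nu+1$ in \eqref{general} gives the bound on $\hat\T$.

Conversely, let $V(S_l)>\T_*$. The neighbors of $S_l$ outside $S_l$ lie in $\bar S\setminus S$, where $V\le\eps(\bar S)<\vartheta V(S_l)$. The cap in $G$ of the top of $S_l$ therefore stays in $S_l$, and this top is a peak. Thus the peaks of $V$ on $G$ above $\T_*$ are exactly the tops of the lobes with $V(S_l)>\T_*$. By (a), the same is true with $\hat\T$ in place of $\T_*$.
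\end{proof}

\subsection{Noise assumptions}
\begin{assumption}\label{noise}
The noise is a centered real Gaussian vector or a centered circularly symmetric complex Gaussian vector, and $\E|\eps_i|^2\le1$ for all $i$.
\end{assumption}

Thus $\eps$ is a linear image of a standard Gaussian vector $g$, and each $\eps(B)$ is a $1$-Lipschitz function of $g$. Gaussian concentration and the sub-Gaussian maximal inequality \citep[Sections~5.4 and~2.5]{Boucheron2013} give, for $x\ge0$,
\begin{equation}\label{conc}
\Pr\big(\pm(\eps(B)-\mu(B))>x\big)\le e^{-x^2/2},\qquad
\mu(B_1\cup\dots\cup B_n)\le\max_l\mu(B_l)+\sqrt{2\ln n}.
\end{equation}
Also, $\mu(\{i\})\le1$ and $\Pr(|\eps_i|>x)\le e^{-x^2/2}$. For $\rho\in[0,1)$, a \emph{$\rho$-correlated copy} of $\eps$ is $\eps'=\rho\eps+\sqrt{1-\rho^2}\,\eps''$, where $\eps''$ is an independent copy. The pair $(\eps,\eps')$ is exchangeable. Put
\[
\vartheta_0=\tfrac12\big(\vartheta+1/\sqrt2\big),\qquad u=\vartheta_0\mu .
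\]
From now on, $c_j$ and $C_j$ are positive constants that depend at most on $\vartheta$.

\begin{lemma}\label{disjoint}
There are $r\in(0,1)$ and an integer $J\ge2$, depending only on $\vartheta$, such that every $\rho$-correlated copy with $\rho\le r$ satisfies
\[
\Pr\big(\exists i:\ |\eps_i|>u,\ |\eps_i'|>u\big)\le Je^{-c_1\mu^2}.
\]
\end{lemma}
\begin{proof}
Since $\sqrt2\,\vartheta_0>1$, we can choose $J$ and $r$ such that
\[
1+\eta_1:=\frac{2\vartheta_0\cos(\pi/(2J))}{\sqrt{2+2r}}>1 .
\]
Let $\omega$ range over $\pm1$ in the real case and over the $J$th roots of unity in the complex case. If $|\eps_i|,|\eps_i'|>u$, then for some $\omega$ the angle between $\eps_i$ and $\omega\eps_i'$ is at most $\pi/J$. For this $\omega$, $|\eps_i+\omega\eps_i'|>2u\cos(\pi/(2J))$. The field $\eps+\omega\eps'$ has the law of $(2+2\rho\operatorname{Re}\omega)^{1/2}\eps$. So the probability is at most $J\Pr(\emax>(1+\eta_1)\mu)$, and \eqref{conc} applies with $c_1=\eta_1^2/2$.
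\end{proof}

\subsection{Additional conditions}
A graph $F$ is a \emph{minor} of $G$ if $G$ contains disjoint connected sets, one for each vertex of $F$, such that adjacent vertices of $F$ receive sets joined by an edge. The \emph{Hadwiger number} $h$ of $G$ is the largest order of a complete minor. By \citet{Kostochka1984} and \citet{Thomason1984}, a graph with $N$ vertices and no complete minor of order $t\ge2$ has $O(Nt\sqrt{\ln t})$ edges. We use only the following consequence: every minor of $G$ with at most $N$ vertices has at most $C_0h^2N$ edges.

The non-asymptotic results hold on every grid. The asymptotic results concern a sequence of grids $G_M$ with Hadwiger numbers $h_M$, and use one more assumption.

\begin{assumption}\label{seq}
Along the sequence of models, $\nu=O(1)$ and $\eps(\bar S)=O_{\Pr}(1)$.
\end{assumption}

This assumption limits the noise on the lobes but not the number of their grid points. Given $t_M\to\infty$, we say that the sequence has \emph{margin} $t_M$ if
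\begin{equation}\label{margin}
\Pr\big(V(S_l)^2\ge\emax^2+t_M^2\ \text{ for all }l\le\nu\big)\to1 .
\end{equation}

\section{Consistency Analysis}
The key lemma says that, on a grid without large complete minors, connected high sets must be renewed quickly when the noise is perturbed. Let $\xi$ be a label, uniform on a finite set and independent of $\eps$. Let $R=R(\eps,\xi)$ be a measurable random set that is either empty or a connected subset of $\{i:|\eps_i|>u\}$. Put $T=3\ln(4/r)$, with $r$ from Lemma~\ref{disjoint}.

\begin{lemma}\label{renewal}
Let $n$ be a positive multiple of $6$. Let $\eps'$ be an $e^{-T/n}$-correlated copy of $\eps$, let $\xi'$ be an independent label, and put $q=\Pr\big(R(\eps,\xi)\cap R(\eps',\xi')\ne\emptyset\big)$. Then
\[
q^n\le C_2(h^2+n^2)\,e^{-c_2\mu^2}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a network of copies.} Take $N\ge2$ nodes and join each pair $e=\{x,y\}$ by a chain of sites $w_0=x,w_1,\dots,w_n=y$. Different chains share only nodes. There are at most $N^2n$ sites. We define a real centered Gaussian process $\zeta$ on the sites. At the nodes it has variance one and correlations $e^{-T}$. On the chain $e$, put
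\[
\zeta_{w_j}=a_j\zeta_x+a_{n-j}\zeta_y+\chi^e_j,\qquad a_j=\frac{\sinh(T-jT/n)}{\sinh T}\le e^{-jT/n}.
\]
Here the $\chi^e$ are Ornstein--Uhlenbeck bridges from $0$ to $0$ on $[0,T]$, sampled at the times $jT/n$, independent of each other and of the node values. Along each chain, $\zeta$ is then a stationary Markov sequence with covariance $e^{-|j-j'|T/n}$. Using an independent copy of $\zeta$ for each real coordinate of $g$, we obtain a copy $\eps^w$ of the noise at every site. The copies at $w$ and $w'$ are $\E[\zeta_w\zeta_{w'}]$-correlated, and this number is nonnegative. Give the sites independent labels $\xi_w$ and put $R_w=R(\eps^w,\xi_w)$.

\emph{Step 2: distant sites have disjoint sets.} The site $w_j$ is \emph{near} $x$ if $j\le n/3$, near $y$ if $j\ge2n/3$, and \emph{central} if $n/3\le j\le2n/3$. Two sites are \emph{distant} if (i) they are near different nodes, or (ii) one is central on a chain and the other lies on a different chain.

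In case (i), the correlation is at most $e^{-T/3}$ if the sites lie on one chain. Otherwise their bridge terms are independent, and the correlation is at most $e^{-T}+3e^{-2T/3}$. In case (ii), it is at most $a_j+a_{n-j}\le2e^{-T/3}$. So distant sites have correlation at most $4e^{-T/3}=r$. Let $D$ be the event that $R_w\cap R_{w'}\ne\emptyset$ for some distant pair. By Lemma~\ref{disjoint},
\[
\Pr(D)\le JN^4n^2e^{-c_1\mu^2}.
\]

\emph{Step 3: open chains are frequent.} Call a chain \emph{open} if $R_{w_j}\cap R_{w_{j+1}}\ne\emptyset$ for all $j<n$. The sequence $Y_j=(\eps^{w_j},\xi_{w_j})$ is a stationary reversible Markov chain. Therefore
\[
Q\varphi(z)=\E\big[\mathbf 1_{\{R_{w_0}\cap R_{w_1}\ne\emptyset\}}\,\varphi(Y_1)\mid Y_0=z\big]
\]
is a self-adjoint contraction on $L^2$ of the stationary law. The probability that the chain is open equals $\langle1,Q^n1\rangle$. Since $n$ is even, Jensen's inequality for the spectral measure of $Q$ gives $\langle1,Q^n1\rangle\ge\langle1,Q1\rangle^n=q^n$.

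\emph{Step 4: open chains form a minor.} Let $F$ be the graph whose edges are the open chains and whose vertices are their end nodes. For a vertex $x$ of $F$, let $A_x$ be the union of the sets $R_w$ over the sites near $x$ on open chains. For an edge $e=\{x,y\}$ of $F$, let $B_e$ be the union of the sets $R_w$ over its central sites. All these unions are nonempty and connected, and $B_e$ meets both $A_x$ and $A_y$.

Suppose that $D$ does not occur. By (i), the sets $A_x$ are pairwise disjoint. By (ii), $B_e$ is disjoint from every other $B_{e'}$ and from every $A_z$ with $z\notin e$. In each $B_e$, choose a shortest path from $A_x$ to $A_y$. Its interior avoids all the sets $A_z$ and all the other paths. Adding this interior to $A_x$, for every $e$, shows that $F$ is a minor of $G$. So $F$ has at most $C_0h^2N$ edges.

Taking the expected number of edges of $F$, we obtain
\[
\binom N2q^n\le C_0h^2N+\binom N2\Pr(D),\qquad\text{so}\qquad q^n\le\frac{2C_0h^2}{N-1}+JN^4n^2e^{-c_1\mu^2}.
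\]
The choice $N=1+\lceil e^{c_1\mu^2/5}\rceil\le3e^{c_1\mu^2/5}$ proves the lemma with $c_2=c_1/5$.
\end{proof}

In the opposite direction, noise with a single peak cannot be distinguished from a signal. Call a centered Gaussian vector $W$ on a vertex set $B$ \emph{unimodal} if it satisfies Assumption~\ref{noise} with unit variances and, almost surely, every set $\{i\in B:|W_i|>t\}$ is connected or empty.

\begin{lemma}\label{mimic}
Let $W$ be unimodal on $B$, $\gamma\in(0,1)$ and $t>0$. Suppose that $\Pr(\tilde\nu\ne0)\le\alpha$ for $d=0$ and every noise satisfying Assumption~\ref{noise} with unit variances. Let the noise be equal to $Z$ on $B$ and to $Z'$ outside $B$, where $Z,Z'$ are independent standard Gaussian variables. Then there is a shift satisfying Assumption~\ref{lobes}, with $\nu=1$ and $\max_i|d_i|>\gamma t$, for which
\[
\Pr(\tilde\nu=0)\ge(1-\gamma^2)(1-\alpha)-\Pr\big(\max_i|W_i|\le t\big).
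\]
\end{lemma}
\begin{proof}
Take $W,Z,Z'$ independent, and let the data be $Z'$ outside $B$. If the data on $B$ are $\gamma W+\sqrt{1-\gamma^2}\,Z$, then they are pure noise with unit variances, so $\Pr(\tilde\nu=0)\ge1-\alpha$. In both the real and the complex case, the density of $Z$ is at least $1-\gamma^2$ times the density of $\sqrt{1-\gamma^2}\,Z$. Hence $\Pr(\tilde\nu=0)\ge(1-\gamma^2)(1-\alpha)$ if the data on $B$ are $\gamma W+Z$. Now condition on $W$ and discard the event $\{\max_i|W_i|\le t\}$. Some realization $W=w$ outside this event attains the stated bound, and we take $d=\gamma w$ on $B$ and $d=0$ elsewhere.
\end{proof}

We begin with the limitation that applies to every estimator.

\begin{theorem}\label{lower}
Let $t_M\to\infty$ and $t_M^2\le\frac12\ln h_M$ for infinitely many $M$. Then no estimator is consistent along all sequences that satisfy Assumptions~\ref{lobes}--\ref{seq} and have margin $t_M$.
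\end{theorem}
\begin{proof}
Suppose that $\tilde\nu$ is such an estimator. All sequences with $d=0$ qualify. Hence the supremum $\alpha_M$ of $\Pr(\tilde\nu\ne0)$, over all noise laws with $d=0$, tends to zero.

Consider the indices $M$ with $t_M^2\le\frac12\ln h_M$; along them $h=h_M\to\infty$. Let $B_1,\dots,B_h$ be disjoint, connected and pairwise adjacent. Put $W=Z_l$ on $B_l$, with independent standard $Z_l$. Every nonempty superlevel set of $|W|$ is a union of some of the $B_l$, so $W$ is unimodal. Apply Lemma~\ref{mimic} with $\gamma^2=0.9$ and $t^2=0.9\ln h$. Since $\Pr(\max_l|Z_l|\le t)\to0$, we obtain models with $\nu=1$ and risk at least $0.1-o(1)$. In these models $\emax=O_{\Pr}(1)$ and $V(S_1)\ge0.9\sqrt{\ln h}-\emax$, so \eqref{margin} holds. Taking $d=0$ for the remaining $M$ gives a contradiction.
\end{proof}

The next theorem is the main result.

\begin{theorem}\label{main}
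For each $\vartheta\in(1/\sqrt2,1)$ there is a constant $C$ with the following property. For every finite graph $G$, every noise satisfying Assumption~\ref{noise} and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\begin{equation}\label{mainineq}
\emax^2\le\max\big(H_k(|\eps|)^2,\,C\ln h\big)+C\ln(2k/\alpha)\qquad\text{for all }k\ge1 .
\end{equation}
\end{theorem}
\begin{proof}
It suffices to treat one fixed $k$. Indeed, we can then apply the result with $\alpha/(2k^2)$ in place of $\alpha$, sum over $k$, and use $\ln(4k^3/\alpha)\le3\ln(2k/\alpha)$. Write $H_k=H_k(|\eps|)$ and $\lambda=\ln(2k/\alpha)\ge\ln2$. Put
\[
b=\frac{c_2}{36},\qquad\eta=\frac12\Big(1-\frac{\vartheta_0}{\vartheta}\Big),\qquad C_3=\frac{8T}{3b}+16\sqrt{\frac T{3b}} .
\]
The constant $C_4$ below will be large in terms of these constants and of $C_2$.

Suppose first that $\mu^2\le C_4(\lambda+\ln h)$. By \eqref{conc}, with probability at least $1-\alpha$,
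\[
\emax^2\le2\mu^2+4\lambda\le2C_4\ln h+(2C_4+4)\lambda,
\]
as required. From now on let $\mu^2>C_4(\lambda+\ln h)$. We assume that $\Pr(H_k^2<\emax^2-C_3\lambda)>\alpha$ and derive a contradiction.

\emph{Step 1: few components contain a high vertex.} Let
\[
A=\{H_k^2<\emax^2-C_3\lambda,\ \ |\emax-\mu|\le\eta\mu\}.
\]
If $C_4\ge4/\eta^2$, then \eqref{conc} gives $\Pr(A)\ge\alpha-2e^{-2\lambda}\ge\alpha/2$. Call a vertex \emph{high} if $|\eps_i|^2\ge\emax^2-C_3\lambda$. On $A$, for large $C_4$, high vertices satisfy
\[
|\eps_i|^2\ge\big((1-\eta)^2-C_3/C_4\big)\mu^2\ge(1-2\eta)^2\mu^2=(u/\vartheta)^2 .
\]
Consider a component of $\{|\eps|>u\}$ that contains a high vertex. Its top is high, so the cap of this top lies inside the component. The top is therefore a peak, and its height exceeds $H_k$. Hence, on $A$, there are fewer than $k$ such components.

List these components by a fixed rule. Let $\xi$ be uniform on $\{1,\dots,k\}$ and let $R(\eps,\xi)$ be the $\xi$th component. Put $R=\emptyset$ if there is no such component or if $A$ fails.

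\emph{Step 2: the top survives a small perturbation.} Let $C_4\ge1/b$, $n=6\lfloor b\mu^2/\lambda\rfloor$ and $\tau=T/n$. Then
\[
3b\mu^2/\lambda\le n\le6b\mu^2/\lambda,\qquad\tau\le T\lambda/(3b\mu^2).
\]
Let $\eps'=e^{-\tau}\eps+\sqrt{1-e^{-2\tau}}\,\eps''$, and let $A'$ be the event $A$ for $\eps'$. The fields $\eps$ and $\eps'$ can be realized as conditionally i.i.d.\ given a third copy. Thus $\Pr(A\cap A')\ge\Pr(A)^2\ge\alpha^2/4$.

Let $i$ be the top of $|\eps|$ on $G$. It is independent of $\eps''$, so $|\eps_i''|\le\sqrt{8\lambda}$ except with probability $e^{-4\lambda}\le\alpha^2/16$. In this case $|\eps_i'|\ge\emax-\delta$, where $\delta=\tau\emax+4\sqrt{\tau\lambda}$. On $A$ we have $\emax\le2\mu$, and hence
\[
\emax^2-|\eps_i'|^2\le2\emax\delta\le8\mu^2\tau+16\mu\sqrt{\tau\lambda}\le C_3\lambda .
\]
By exchangeability, the same holds with the two fields interchanged. So, with probability at least $\alpha^2/4-2\alpha^2/16=\alpha^2/8$, both $A$ and $A'$ occur and the top of the field with the larger maximum is high for both fields. Given this, the two labels select the components containing that vertex with probability $1/k^2$. In the notation of Lemma~\ref{renewal},
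\[
q\ge\frac{\alpha^2}{8k^2}\ge e^{-3\lambda},\qquad\text{so}\qquad q^n\ge e^{-18b\mu^2}=e^{-c_2\mu^2/2}.
\]

\emph{Step 3: contradiction.} We have $h^2\le e^{2\mu^2/C_4}$ and $n\le9b\mu^2$. Lemma~\ref{renewal} now gives
\[
e^{c_2\mu^2/2}\le C_2\big(e^{2\mu^2/C_4}+81b^2\mu^4\big).
\]
Since $\mu^2>C_4\ln2$, this is false for large $C_4$.
\end{proof}

\textbf{Remark 1.} The term $\ln(2k/\alpha)$ has the right order. For i.i.d.\ real noise on an edgeless grid, $H_1^2-H_k^2$ converges in law to $2\ln(\Pi_k/\Pi_1)$, where $\Pi_1<\Pi_2<\dots$ is a unit Poisson process. For $k\ge2$ and $\alpha\le1/2$, the upper $\alpha$-quantile of this limit is of order $\ln(k/\alpha)$. The term $\ln h$ has the right order on every grid with large $h$, as the field $W$ in the proof of Theorem~\ref{lower} shows.

Define the events
\[
\Omega_S=\big\{\eps(\bar S)\le\tfrac12(1-\vartheta)\T_*\big\},\qquad
\Omega_D=\Big\{V(S_l)^2>\T_*^2+2C\ln\frac{2(\nu+1)}\alpha\ \text{ for all }l\le\nu\Big\}.
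\]

\begin{theorem}\label{risk}
Let Assumption~\ref{noise} hold, on an arbitrary grid.

(a) For arbitrary shifts, the FWER of PCT is at most $\alpha+\Pr(\Omega_S^c)$. For $d=0$ it is at most $\alpha$.

(b) Under Assumption~\ref{lobes}, with probability at least $1-\alpha-\Pr(\Omega_S^c)$,
\[
\T_*^2\le\hat\T^2\le\T_*^2+2C\ln\frac{2(\nu+1)}\alpha,
\]
and $\hat\nu_{\mathrm{PCT}}$ is the number of lobes that exceed $\hat\T$. Hence $\Pr(\hat\nu_{\mathrm{PCT}}\ne\nu)\le\alpha+\Pr(\Omega_S^c)+\Pr(\Omega_D^c)$.
\end{theorem}
\begin{proof}
Since $\Tf^2\ge C\ln h$, the inequality \eqref{mainineq} implies \eqref{hyp} for the threshold \eqref{pct}. Apply Lemma~\ref{transfer} on $\Omega_S$, and note that $V_i\le\emax\le\T_*$ for $i\notin S$. If $d=0$, then $\bar S=\emptyset$ and $\Omega_S$ always holds.
\end{proof}

\textbf{Remark 2.} On a planar grid, for fixed $\nu$ and $\alpha$, the threshold $\hat\T$ exceeds $\T_*$ by $O(1/\T_*)$. This is the scale of the top spacing of independent Gaussian noise. The event $\Omega_S$ requires the noise on the lobes to be a fraction of the oracle threshold, since otherwise the lobes might hide the noise peaks.

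\medskip
\textbf{Corollary 1.} Let $t_M\to\infty$ and $t_M^2\ge2C\ln h_M$ for all large $M$. Then PCT, with $\alpha=e^{-t_M^2/(8C)}$ and $\Tf^2=C\ln h_M+t_M^2/8$, is consistent along all sequences that satisfy Assumptions~\ref{lobes}--\ref{seq} and have margin $t_M$. Consequently, a consistent estimator exists for every margin $t_M\to\infty$ if and only if $\sup_Mh_M<\infty$.
\begin{proof}
We have $\alpha\to0$ and $\Tf\to\infty$, so $\Pr(\Omega_S)\to1$. Moreover,
\[
\T_*^2+2C\ln\frac{2(\nu+1)}\alpha\le\emax^2+\tfrac78t_M^2+O(1),
\]
so $\Pr(\Omega_D)\to1$. Theorem~\ref{risk} gives consistency. If $h_M$ is unbounded, choose $t_M\to\infty$ with $t_M^2=\frac12\ln h_M$ along a subsequence and apply Theorem~\ref{lower}.
\end{proof}

\section{Analysis on lattices}\label{seclat}
Let $G=[m]^p$, where $[m]=\{1,\dots,m\}$, with nearest-neighbor edges. For $p\le2$ the grid is planar, so $h\le4$ and every diverging margin suffices. We now find the exact obstruction for $p\ge3$.

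A \emph{flat} is a sublattice obtained by fixing some of the coordinates, possibly none or all. The \emph{slices} $\Lambda_1,\dots,\Lambda_m$ of a flat $\Lambda$ are obtained by also fixing its first free coordinate. Put
\[
f_m=\sqrt{2(p-1)\ln m},\qquad x_k=\sqrt{2\ln(6k^3/\alpha)} .
\]
Note that $\sum_{k\ge1}(2k+1)e^{-x_k^2/2}\le\alpha$.

\begin{lemma}\label{slab}
Let $\Lambda$ be a flat of positive dimension, let $x\ge\sqrt{2\ln(2k)}$, and suppose that $\mu(\Lambda_t)\le\vartheta\mu(\Lambda)-3x$ for all $t$. Then, with probability at least $1-2ke^{-x^2/2}$, the restriction of $|\eps|$ to $\Lambda$ has $k$ peaks of height at least $\mu(\Lambda)-2x$.
\end{lemma}
\begin{proof}
Put $t_0=0$. Let $t_l$ be the smallest index for which the block $B_l=\Lambda_{t_{l-1}+1}\cup\dots\cup\Lambda_{t_l}$ satisfies $\mu(B_l)\ge\mu(\Lambda)-x$. Suppose that only $j<k$ blocks can be formed. Then $\Lambda$ is covered by the blocks without their last slices, the last slices, and the remainder. These are at most $2j+1<2k$ sets, each with expected maximum below $\mu(\Lambda)-x$. This contradicts \eqref{conc}, so $B_1,\dots,B_k$ exist.

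By \eqref{conc}, with the stated probability, for all $l\le k$,
\[
\eps(B_l)\ge\mu(\Lambda)-2x>0,\qquad\eps(\Lambda_{t_l})\le\vartheta\mu(\Lambda)-2x\le\vartheta(\mu(\Lambda)-2x).
\]
The cap of the top of $B_l$ then avoids the slices $\Lambda_{t_1},\dots,\Lambda_{t_k}$ and stays in $B_l$. So each of these tops is a peak.
\end{proof}

\begin{theorem}\label{lattice}
Fix $p\ge3$, $\delta>0$ and $c>0$, and let the noise be real. Consider the sequences of models on $[m]^p$, $m\to\infty$, that satisfy Assumptions~\ref{lobes}--\ref{seq} and
\[
\Pr\big(V(S_l)\ge\max\big((1+\delta)\emax,\ cf_m\big)\ \text{ for all }l\le\nu\big)\to1 .
\]
If $c>1$, some estimator is consistent along all of them. If $c<1$, no estimator is.
\end{theorem}
\begin{proof}
\emph{Case $c>1$.} Choose $\vartheta>1/c$ and $\Tf=(1+f_m)/\vartheta$. By \eqref{conc}, every slice of $G$ has expected maximum at most $1+f_m$. Except with probability $e^{-x_k^2/2}$, we have $\emax\le\mu+x_k$. If $\vartheta\mu-3x_k\ge1+f_m$, Lemma~\ref{slab} gives $\mu\le H_k(|\eps|)+2x_k$, except with probability $2ke^{-x_k^2/2}$. Otherwise, $\mu\le\Tf+5x_k$. Thus \eqref{hyp} holds with probability at least $1-\alpha$ for $\F=\{G\}$, $\beta=\kappa=1$ and $\Delta_k=6x_k$.

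Take $\alpha=1/\ln m$. Since $\Tf\to\infty$, Lemma~\ref{transfer} applies with probability tending to one. It gives $\hat\T\le\max(\emax,\Tf)+o(f_m)$. For large $m$, this is less than $cf_m$ if $\emax\le\Tf$, and less than $(1+\delta)\emax$ otherwise. So $\hat\nu(\hat\T)$ is consistent.

\emph{Case $c<1$.} We construct a unimodal field with maximum $(1+o_{\Pr}(1))f_m$. Let $n=p-1\ge2$ and $L=\lfloor m/(n2^n)\rfloor$. The lattice contains the box $[4L]^n\times[n2^nL]$. Index the horizontal layers of this box by the triples $(l,v,s)\in[n]\times[L]\times\{\pm1\}^n$. Call a point of $[4L]^n$ a \emph{post} if all its coordinates are even. The posts are exactly the points $(4y_j-1+s_j)_{j\le n}$ with $y\in[L]^n$ and $s\in\{\pm1\}^n$.

For each pair $(y,s)$, let $B(y,s)$ be the union of the vertical column over its post and of $n$ \emph{arms}. The $l$th arm lies in the layer $(l,y_l,s)$. It consists of the points $z$ that are not posts and satisfy $\lceil z_j/4\rceil=y_j$ for all $j\ne l$.

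Each arm is connected. Indeed, starting from a point with an odd coordinate, we can decrease all the other coordinates to their smallest values, which are odd, and then decrease the remaining coordinate. The $l$th arm is adjacent to the column of every $(y',s')$ with $y_j'=y_j$ for all $j\ne l$. Two arms in the same layer belong to pairs that differ in some $y_j$ with $j\ne l$, so they are disjoint. Hence the sets $B(y,s)$ are disjoint and connected, and $B(y,s)$ is adjacent to $B(y',s')$ whenever $y$ and $y'$ differ in at most one coordinate.

Let $Z_{l,v}$ be independent standard Gaussian variables, and put
\[
W=n^{-1/2}\sum_{l=1}^ns_lZ_{l,y_l}\quad\text{on }B(y,s).
\]
From any $(y,s)$, first change $s$ so that all terms are positive. Then move the coordinates $y_l$, one at a time, to the maximizer of $|Z_{l,\cdot}|$, each time adjusting the sign. Every move goes to an adjacent set and does not decrease $|W|$, and the endpoint is always the same. So $W$ is unimodal, and
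\[
\max_i|W_i|=n^{-1/2}\sum_{l=1}^n\max_v|Z_{l,v}|=(1+o_{\Pr}(1))f_m .
\]
As in Theorem~\ref{lower}, a consistent estimator satisfies the hypothesis of Lemma~\ref{mimic} with $\alpha\to0$. Apply that lemma with $\gamma=c^{1/3}$ and $t=c^{1/3}f_m$. The resulting models have $\emax=O_{\Pr}(1)$ and $\max_i|d_i|>c^{2/3}f_m$, so they belong to the class. Their risk is at least $1-\gamma^2-o(1)$, a contradiction.
\end{proof}

\textbf{Remark 3.} The Bonferroni threshold on $[m]^p$ is $\sqrt{2p\ln m}$ to first order. For $p\le2$, adaptation to the covariance removes all of it. For $p\ge3$, it removes exactly one dimension.

\medskip
The lobes in the lower bound have very irregular shapes, and this is unavoidable. Call the lobes \emph{regular} if they satisfy the condition of Lemma~\ref{transfer}(b) for the family $\F$ of all flats. For example, a lobe is regular if its modulus is a nonincreasing function of each $|i_j-z_j|$, for some center $z$. For regular lobes we also count the peaks within flats.

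\begin{theorem}\label{flats}
Let $p\ge1$, let Assumption~\ref{noise} hold, and let the lobes be regular. Define $\hat\T$ by \eqref{general}, with $\F$ the family of all flats, $\beta=1$, $\kappa=\vartheta^{-p}$, $\Delta_k=\kappa(3p+2)x_k$ and any $\Tf\ge0$. Then, with probability at least $1-\alpha-\Pr\big(\eps(\bar S)>(1-\vartheta)\T_*/(2\kappa)\big)$,
\[
\T_*\le\hat\T\le\kappa\,\T_*+2\kappa(3p+2)\,x_{\nu+1},
\]
and $\hat\nu(\hat\T)$ is the number of lobes that exceed $\hat\T$.
\end{theorem}
\begin{proof}
Fix $k$ and write $x=x_k\ge1$. Start from $\Lambda=G$. As long as the current flat has a slice with $\mu(\Lambda_t)>\vartheta\mu(\Lambda)-3x$, pass to that slice. This process is deterministic, and after $j$ steps $\mu(\Lambda)\ge\vartheta^j\mu-3jx$.

If it reaches a single vertex, then $\vartheta^p\mu\le1+3px$. If it stops after $j<p$ steps, Lemma~\ref{slab} gives $\vartheta^p\mu\le H_k^\F(|\eps|)+3px$, except with probability $2ke^{-x^2/2}$. Since also $\emax\le\mu+x$ except with probability $e^{-x^2/2}$, in both cases
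\[
\emax\le\kappa H_k^\F(|\eps|)+\kappa(3p+2)x
\]
except with probability $(2k+1)e^{-x^2/2}$. Summing over $k$ gives \eqref{hyp} with probability at least $1-\alpha$, and Lemma~\ref{transfer} completes the proof.
\end{proof}

\textbf{Corollary 2.} Fix $p$, $\delta>0$ and $t_M\to\infty$. Under Assumptions~\ref{noise} and~\ref{seq}, the number of regular lobes can be estimated consistently if, with probability tending to one, all of them exceed $(1+\delta)\emax+t_M$.
\begin{proof}
In Theorem~\ref{flats}, take $\vartheta^{-p}\le1+\delta$, $\alpha=e^{-t_M}$ and $\Tf=\sqrt{t_M}$. Then $\hat\T\le(1+\delta)\emax+O(\sqrt{t_M})$ with probability tending to one.
\end{proof}

\section{Extensions and Generalizations}
1. Theorem~\ref{main} holds with $h=4$ for every continuous Gaussian field on $[0,1]^2$ whose finite restrictions satisfy Assumption~\ref{noise}. Here caps are components in the square, and peaks with the same cap are counted once. To see this, apply Theorem~\ref{main} with a ratio $\vartheta_1\in(1/\sqrt2,\vartheta)$ on finer and finer lattices. Fix $x_0>0$. By uniform continuity, for a small mesh and all $x\ge x_0$, a path in $\{|\eps|>\vartheta x\}$ between two lattice points is shadowed by a lattice path in $\{|\eps|>\vartheta_1x\}$. So distinct lattice $\vartheta_1$-peaks above $x_0$ have disjoint $\vartheta$-caps in the square. The maximizer over each such cap is a peak of the continuous field of at least the same height. Thus the upper limit of the $k$th lattice peak height is at most $H_k$. By Fatou's lemma, \eqref{mainineq} holds for infinitely many meshes with probability at least $1-\alpha$, and we pass to the limit.

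2. Suppose that the noise has a common unknown variance $\sigma^2$. Since Lemma~\ref{transfer} is deterministic, Theorem~\ref{risk} remains valid with $C\hat\sigma^2$ in place of $C$, at the additional cost $\Pr(\hat\sigma<\sigma)$. One may take $\hat\sigma=\omega\cdot\operatorname{median}_iV_i$ with $\omega\ge1$. Since $\Pr(V_i<\sigma/\omega)\le1/\omega$, Markov's inequality gives $\Pr(\hat\sigma<\sigma)\le2/\omega$ under any dependence. It also gives $\hat\sigma=O_{\Pr}(\omega\sigma)$ when $|S|\le M/4$.

3. Theorem~\ref{flats} uses only \eqref{conc} and $\E|\eps_i|\le1$. It therefore holds whenever the $|\eps_i|$ are $1$-Lipschitz functions of a standard Gaussian vector with means at most one. Theorem~\ref{main} does not extend in this way. On the planar lattice $[m]^2$, the field $\max(|Z_i|,|Z_j|)$ has superlevel sets that are connected unions of rows and columns. It has a single peak, of height about $\sqrt{2\ln m}$. So Theorem~\ref{main} needs both the topology of the grid and the linear structure of the noise.

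\section{Conclusion}
On a search grid that excludes a fixed minor, the highest peak of any Gaussian noise is either of bounded height or accompanied by many prominent peaks of nearly the same height. The PCT algorithm uses this to place its threshold next to the realized noise maximum, from one realization and without a model for the covariance. On a general grid, the margin needed for exact order recovery is of order $\ln h$ in squared amplitude. On lattices this separates dimensions one and two from all higher dimensions, where the floor is $\sqrt{2(p-1)\ln m}$ unless the shape of the lobes is restricted.

The results are theoretical. The constants in Theorem~\ref{flats} are explicit, whereas the constant $C$ produced by the proof of Theorem~\ref{main} is large, and its optimal value is unknown. We also do not know whether the terms $\ln(\nu+1)$ and $\Pr(\Omega_S^c)$ in Theorem~\ref{risk} can be removed by a different algorithm.

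\end{document}
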